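# A NOISE ANALYSIS OF SMALL-GAIN CLEAN ON SPARSE SKIES, AND A LAW FOR CLEAN BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Radio surveys find that CLEANed maps understate faint sources by a fixed factor and bright sources by a fixed amount. We derive a law of this form, together with the distribution of the noise, for CLEAN with small loop gain. We consider large maps with i.i.d. bounded pixels and Gaussian noise. The array is any deterministic, uniformly weighted one that samples a fixed fraction of the nonzero frequencies and has vanishing peak sidelobe. Suppose the l_1-denoiser uses at most $k$ of the $p$ pixels at and above the stopping threshold, and the number $n$ of measurements exceeds a large multiple of $k\log(ep/k)$. Then CLEAN matches it in fitted signal, criterion value and mean restored flux, with errors that become exponentially small in $n/k$ as the gain tends to zero. Under a stronger sparsity condition the restored map is, to similar accuracy, an explicit piecewise linear function of the sky plus Gaussian noise.

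*Index Terms*— CLEAN, CLEAN bias, snapshot bias, l_1 denoising, sparse.

## 1. INTRODUCTION

CLEAN [1] is the standard deconvolution method of radio interferometry. Run to convergence it solves a least squares problem [2], and a link with l_1 minimization was argued in [3]. Solo [4] noticed that its stopping rule resembles the optimality conditions for l_1-denoising (the LASSO). He proved that CLEAN, suitably stopped, reduces the l_1-penalized criterion, and he proposed a soft-thresholded version, STM-CLEAN. This leaves open how close either method comes to the minimizer, and what the connection says about the maps.

Astronomers have a precise form of the second question. The FIRST and NVSS surveys found that bright sources lose a constant amount of flux, the *CLEAN bias* [5],[6]. White et al. [7] then found that sources too faint to be CLEANed lose a constant fraction, the *snapshot bias*. They adopted the empirical correction

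$$S_{\rm corr}=\min(1.40\,S,\ S+0.25\ {\rm mJy}).\tag{1.1}$$

They could offer no explanation, and quoted [8]: "to date no one has succeeded in producing a noise analysis of CLEAN itself". We know of no derivation of (1.1) since.

We give a noise analysis for small gain, small sidelobes and sparse random skies. Our main result, Theorem 4, shows in that regime that if $r$ is the restored map and $h$ the stopping threshold, then

$$r^{\rm corr}_u={\rm sgn}(r_u)\min\{|r_u|/\kappa,\ |r_u|+h(1/\kappa-1)\}\tag{1.2}$$

is close to the true sky plus a constant plus Gaussian noise. Here $\kappa=(1-k/n)/(1-k/p)$, with $k$ the number of pixels used by the l_1-denoiser. This has the form (1.1), and it ties the two constants together.

Several lines of earlier work are relevant. Infinitesimal stagewise regression equals the LASSO when the LASSO path is monotone [9],[10]. Our Theorem 1 makes this quantitative. Error rates for CLEAN, under the name $L_2$-boosting, are given in [11], but rates do not resolve the bias.

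For the LASSO itself, a Gaussian limit and a correction like (1.2) are known for Gaussian designs [12],[13], and there are analogues for rotation invariant designs [14],[15]. Dudeja, Sen and Lu [16] treat structured designs with random column signs, coherence $p^{-1/2+o(1)}$ and a strongly convex criterion. Deterministic matrices are treated in [17], for a bounded number of iterations, and in [18], for noiseless basis pursuit. None of [12]–[18] concerns CLEAN, which makes of order $p$ discontinuous choices. We prove the LASSO limit that we need as Theorem 3.

Section 2 sets up the model. Section 3 gives two finite-sample results for CLEAN. Section 4 treats l_1-denoising in large maps, and section 5 gives the noise analysis of CLEAN. Examples are in section 6 and conclusions in section 7.

## 2. REGRESSION

The pixels form a finite abelian group of order $p$, such as a periodic square grid. The array measures a set $\Omega$ of $n$ nontrivial characters, closed under conjugation. The dirty beam is $B_{uv}=n^{-1}\sum_{\chi\in\Omega}\chi(u-v)$. Let $X$ be a real $n\times p$ matrix with $X^TX=B$. Its columns $x_u$ have unit length. The data are

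$$y=X\beta+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),\quad \sigma>0 .$$

Put $\delta=n/p$. Then $P=\delta B$ is an orthogonal projection, $P1=0$ and $XX^T=I/\delta$. The matrix $M=I-B$ has zero diagonal and

$$M^2=(1/\delta-1)I-(1/\delta-2)M.\tag{2.1}$$

A model $b$ has residual $e=y-Xb$, residual map $\gamma=X^Te$ and *restored map* $r=b+\gamma$. There is one pixel per beam, so no further smoothing is applied.

**Assumption A.** We let $p\to\infty$ with $\delta\in(0,1)$, $\sigma$ and the threshold $h>0$ fixed, and $\mu=\max|M_{uv}|\to0$. The $\beta_u$ are i.i.d. with a fixed bounded law and are independent of $\epsilon$.

We may write $y=Xa$, where $a=\beta+\sigma\sqrt\delta\,g$ and $g\sim N(0,I_p)$. Put $q={\rm Var}(a_u)$, so that $E\|y\|^2=pq$. Write $a_u=Q(\xi_u)$ with $Q$ increasing and $\xi_u$ standard normal, and let $L$ be the Lipschitz constant of $Q$. Then $\delta\sigma^2\le q\le L^2$.

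The constant $L$ is finite. Indeed, scale so that $\delta\sigma^2=1$ and let $|\beta_u|\le R$. Then $|Q(x)-x|\le R$. Comparing hazard rates gives $Q'(x)\le(|x|+1)/(|x|-2R)$ for $|x|>2R$, and $Q'$ is continuous.

Let $b^*_\lambda$ be any measurable minimizer of

$$J_\lambda(b)=\tfrac12\|y-Xb\|^2+\lambda\|b\|_1 ,$$

with residual $e^*_\lambda$. We omit $\lambda$ when $\lambda=h$. Let $\psi_\theta$ denote clipping to $[-\theta,\theta]$ and $\eta_\theta(x)=x-\psi_\theta(x)$ soft thresholding. Both act entrywise. For scalar random variables $\|\cdot\|$ is the $L^2$ norm.

The limit will be described by $V=\beta+m+\tau Z$. Here $\beta$ is one pixel value and $Z$ is an independent standard normal. With $K=\psi_\theta(V)$ and $s=\Pr(|V|>\theta)$, the parameters solve

$$EK=0,\qquad \tau^2=\delta\sigma^2+\frac{(1-\delta)EK^2}{(1-s)^2},\qquad \lambda=\kappa\theta,\qquad \kappa=\frac{1-s/\delta}{1-s}.\tag{2.2}$$

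**Lemma 1.** For each $\lambda>0$, (2.2) has exactly one solution with $\tau,\theta>0$. It satisfies $s<\delta$, $\tau\ge\sigma$ and $\lambda^2s\le\|\kappa K\|^2\le q/\delta^2$.

*Proof.* Put $\omega^2=\tau^2-\delta\sigma^2$ and represent $V$ as $a+m+\omega Z$. Over functions $\Gamma$ of $(a,Z)$, maximize $E[a\Gamma]-\frac\delta2\|\Gamma\|^2$ subject to

$$|\Gamma|\le\lambda,\qquad E\Gamma=0,\qquad \sqrt{1-\delta}\,\|\Gamma\|\le E[Z\Gamma].$$

This is a projection onto a closed convex set, so it has a unique solution. Take $\psi_R(Z)$ with $R$ large, add a small centred bounded strictly increasing function of $a$, and scale down. The result is strictly feasible and has positive objective. So $\Gamma\neq0$, and the last two constraints have multipliers $m$ and $\omega\ge0$.

Stationarity gives $\Gamma=\psi_\lambda(\kappa V)$ with $1/\kappa=\delta+\omega\sqrt{1-\delta}/\|\Gamma\|$. If $\omega=0$ then $E[Z\Gamma]=0$, which is infeasible. So the last constraint is tight, and integration by parts gives $\kappa\omega(1-s)=\sqrt{1-\delta}\|\Gamma\|$. These relations are equivalent to (2.2). Conversely, any solution of (2.2) satisfies these optimality conditions, and $\Gamma$ determines $(\kappa,m,\omega)$.

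Since $\kappa>0$ we have $s<\delta$. Integration by parts and Cauchy–Schwarz give $\|K\|\ge\tau(1-s)$, so $\tau\ge\sigma$. Comparing $\Gamma$ with its smaller multiples gives $\delta\|\Gamma\|^2\le E[a\Gamma]\le\sqrt q\|\Gamma\|$. ∎

## 3. CLEAN & THE L_1 PATH

Fix a gain $0<\alpha\le1$ and start at $b^{(0)}=0$. At step $k$ let $\hat u$ maximize $|\gamma^{(k)}_u|$. Stop if this peak is at most $h$. Otherwise add $\rho_k$ to $b_{\hat u}$, where

$$\rho_k=\alpha\gamma^{(k)}_{\hat u}\ \ \text{(CLEAN)}\qquad\text{or}\qquad \rho_k=\alpha\,\eta_h(\gamma^{(k)}_{\hat u})\ \ \text{(STM-CLEAN with gain }\alpha).$$

Ties are broken by any fixed rule. In both cases

$$d_k:=\|e^{(k)}\|^2-\|e^{(k+1)}\|^2\ge(2-\alpha)|\rho_k||\gamma^{(k)}_{\hat u}|.\tag{3.1}$$

Hence $h\sum|\rho_k|\le\|y\|^2$ and $\sum\rho_k^2\le\alpha\|y\|^2$. So the iterates stop at, or converge to, a model $\hat b$ whose peak is at most $h$. Let $c_h$ be its residual. For $\lambda>h$ let $c_\lambda$ be the first residual whose peak is at most $\lambda$.

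### 3.1. Backtracking

The distance from CLEAN to the l_1-denoiser is controlled by how much the l_1 coefficients shrink as the penalty falls.

**Theorem 1.** Let $X$ be any matrix with unit columns and let $\lambda_0>\dots>\lambda_N\ge h$. Write $b_j=b^*_{\lambda_j}$, $e_j=e^*_{\lambda_j}$ and $T_j=\|b_j-b_{j-1}\|_1-\|b_j\|_1+\|b_{j-1}\|_1$. Then

$$\|c_{\lambda_N}-e_N\|^2\le\alpha\|y\|^2+\|Xb_0\|^2+2\sum_j\lambda_jT_j+2\sum_j(\lambda_{j-1}-\lambda_j)\|b_j-b_{j-1}\|_1,\tag{3.2}$$

$$J(\hat b)-J(b^*)\le\tfrac\alpha2\|y\|^2+\|y\|\int_h^\infty\|c_\lambda-e^*_\lambda\|\,h\lambda^{-2}d\lambda.\tag{3.3}$$

*Proof.* While the peak exceeds $\lambda_j$ we have $\rho_k(\gamma^{(k)}_{\hat u}-x_{\hat u}^Te_j)\ge0$. So step $k$ increases the squared distance to $e_j$ by at most $\rho_k^2$. At $c=c_{\lambda_{j-1}}$ we change the target from $e_{j-1}$ to $e_j$. This adds

$$2c^TX(b_j-b_{j-1})+\|e_j\|^2-\|e_{j-1}\|^2\le2\lambda_{j-1}\|b_j-b_{j-1}\|_1-2\lambda_j(\|b_j\|_1-\|b_{j-1}\|_1),$$

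where we used the optimality of $b_j$. The initial squared distance is $\|Xb_0\|^2$, and summing gives (3.2).

Let $\lambda^{(k)}$ be the smallest peak seen up to step $k$. Then $\|c_\lambda\|^2=\|c_h\|^2+\sum_{\lambda^{(k)}\le\lambda}d_k$. By (3.1),

$$\frac h2\int_h^\infty\frac{\|c_\lambda\|^2}{\lambda^2}d\lambda=\frac12\|c_h\|^2+\frac h2\sum_k\frac{d_k}{\lambda^{(k)}}\ge J(\hat b)-\frac\alpha2\|y\|^2 .$$

The derivative of $\lambda^{-1}\min J_\lambda$ is $-\|e^*_\lambda\|^2/2\lambda^2$, so the same integral with $e^*_\lambda$ equals $J(b^*)$. Subtract, and use $\|c_\lambda\|,\|e^*_\lambda\|\le\|y\|$. ∎

### 3.2. Faint sources at any gain

Stein's argument [19] already gives an exact formula for infinitesimal sources.

**Theorem 2.** Take any array of section 2, any fixed sky and any gain $0<\alpha\le1$. Add a source of flux $S$ at a uniformly random pixel $u$. Then

$$\frac{d}{dS}Er_u\Big|_{S=0}=1-\Big(\frac1n-\frac1p\Big){\rm df},\qquad {\rm df}=E[\epsilon^TX\hat b]/\sigma .$$

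For CLEAN on a blank sky, df is at least $\alpha h^2/2\sigma^2$ times the expected number of steps. The slope is then less than one.

*Proof.* The source shifts the mean of $y$ by $Sx_u$. Differentiating the Gaussian density and averaging over $u$ gives the slope $E[\epsilon^TXr]/p\sigma$. Now use $Xr=y/\delta-(1/\delta-1)X\hat b$. On a blank sky $2\sigma\epsilon^TX\hat b\ge\|y\|^2-\|c_h\|^2$, and (3.1) applies. ∎

## 4. L_1-DENOISING IN LARGE MAPS

Assumption A holds from now on.

### 4.1. A limit space

Let $\xi'$ be an independent copy of $\xi$. A *field* is a sequence of random $p$-vectors that are shift-equivariant functions of $(\xi,\xi')$. We use the seminorm $[Y]^2=\limsup p^{-1}E\|Y\|^2$ and write $Y\approx Y'$ when $[Y-Y']=0$. Fields of finite seminorm form a complete space, by a diagonal argument. A field is *Lipschitz* if its Euclidean Lipschitz constant is bounded in $p$.

We index fields by trees, as in [17]. There are two trees called *leaves*, $\circ$ and $\bullet$. A *forest* is a finite nonempty multiset of trees, other than a single non-leaf. Each forest $\mathbf t$ defines a new tree $\langle\mathbf t\rangle$.

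Let $Z_t$ be i.i.d. standard normals indexed by trees, and let $\mathcal H$ be their $L^2$ space. Let $\mathcal G$ be the closed span of the non-leaf $Z_t$. Put $\mathcal A=\mathbb R\oplus\mathcal G$ and $\mathcal N=\mathcal A^\perp$.

For a forest $\mathbf t$, let $H_{\mathbf t}$ be the product of monic Hermite polynomials in the $Z_t$, with degrees equal to the multiplicities. These form an orthogonal basis of $\mathcal N$. Define $\mathsf M:\mathcal N\to\mathcal G$ and a closed subspace $\mathcal R$ by

$$\mathsf MH_{\mathbf t}=\sqrt{1/\delta-1}\,\|H_{\mathbf t}\|Z_{\langle\mathbf t\rangle},\qquad \mathcal R=\{F-\mathsf MF:F\in\mathcal N\}.$$

Then $\|\mathsf MF\|^2=(1/\delta-1)\|F\|^2$, and so

$${\rm dist}(Y,\mathcal A)^2=\delta\|Y\|^2\qquad(Y\in\mathcal R).\tag{4.1}$$

In $\mathcal H$ we write $a=Q(Z_\circ)$.

**Lemma 2.** There is a linear map $Y\mapsto\tilde Y$ from $\mathcal H$ to fields modulo $\approx$, sending $1,Z_\circ,Z_\bullet$ to $1,\xi,\xi'$, with these properties.

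(a) Finitely many $\tilde Y$, evaluated at one pixel, converge jointly in law and in second moments to the corresponding $Y$. Hence the map commutes with continuous functions of at most linear growth.

(b) $M\tilde F\approx\widetilde{\mathsf MF}$ for $F\in\mathcal N$. Hence $P\tilde Y\approx\tilde Y$ for $Y\in\mathcal R$.

(c) For $W\in\mathcal G$ we may take $\tilde W_u$ not to depend on $(\xi_u,\xi'_u)$.

(d) Every $\tilde Y$ is a limit of Lipschitz fields.

*Proof. Step 1: tensor bounds,* in the spirit of [20]. For a tensor $f$ over $\mathbb R^{2p}$, let $f^I$ be $f$ viewed as a matrix from the slots in $I$ to the other slots. Call a family $(f_u)$ *bounded* if $\sum_u(f_u^I)^Tf_u^I$ has operator norm $O(1)$ for every nonempty $I$. Taking all slots shows that each $f_u$ then has Euclidean norm $O(1)$.

If $(f_u)$ and $(f'_u)$ are bounded, so are $(\sum_vM_{uv}f_v)$ and $(f_u\otimes f'_u)$. Moreover, for every nonempty proper $I$,

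$$\Big\|\Big(\sum_uz_uf_u\otimes f'_u\Big)^I\Big\|_{op}=O(\max|z_u|).\tag{4.2}$$

To see this, interchange the factors if necessary so that $f$ has a slot in $I$ and $f'$ has one outside $I$. Factor each term as $(1\otimes f'_u)(f_u\otimes1)$ and apply Cauchy–Schwarz in $u$.

Let $f^\circ_u,f^\bullet_u$ be the coordinate vectors of $\xi_u,\xi'_u$. Recursively put

$$f^{\mathbf t}_u=\bigotimes_{t\in\mathbf t}f^t_u,\qquad f^{\langle\mathbf t\rangle}_u=\|\mathsf MH_{\mathbf t}\|^{-1}\sum_vM_{uv}f_v^{\mathbf t}.$$

All these families are bounded. By (4.2), for a tree $t$ and nonempty proper $I$,

$$\|(f^t_u)^I\|_{op}=O(\mu).\tag{4.3}$$

Let $\mathcal I(f)$ be the Wick polynomial in $(\xi,\xi')$ with coefficient tensor $f$. Define $\tilde Z_{t,u}=\mathcal I(f^t_u)$ and $\tilde H_{\mathbf t,u}=\mathcal I(f_u^{\mathbf t})$. Then (b) holds exactly on the basis.

*Step 2: covariances.* We show by induction on depth that, uniformly in $u,v$,

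$$E\tilde Z_{t,u}\tilde Z_{t',v}=1\{(t,u)=(t',v)\}+o(1).\tag{4.4}$$

If either tree is a leaf this is immediate from $\mu\to0$.

The product formula [21] expresses $\prod_i\mathcal I(f_i)$ as a sum over partial pairings of slots from different factors. Each term is $\mathcal I$ of the tensor contracted along the pairs. By (4.3), a term is $o(1)$ in $L^2$ unless it pairs whole factors with whole factors. So, at depths where (4.4) holds, products of the $\tilde Z$ obey Wick's formula for independent normals up to $o(1)$. Their joint moments therefore converge to Gaussian ones. By induction on the number of factors, $\tilde H_{\mathbf t,u}-H_{\mathbf t}(\tilde Z_u)\to0$ in $L^2$.

It follows that $\Sigma_{uv}=E\tilde H_{\mathbf t,u}\tilde H_{\mathbf t',v}$ has the form $\Sigma=E[H_{\mathbf t}H_{\mathbf t'}]I+\Sigma'$, where the entries of $\Sigma'$ are uniformly $o(1)$.

We also have $\sum_v|\Sigma_{uv}|=O(1)$. This is trivial if either forest is a single leaf. Otherwise take $z_v={\rm sgn}\,\Sigma_{uv}$. The row sum is a sum, over slot permutations, of inner products of $\sum_vz_vf_v^{\mathbf t'}$ with the product tensor $f_u^{\mathbf t}$. Each is $O(1)$ by (4.2).

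Thus the rows of $\Sigma'$ have Euclidean norm $o(1)$. Convolutions commute, so $M\Sigma'M=M^2\Sigma'$ has entries $o(1)$. Applying (2.1) to $M\Sigma M$ gives (4.4) at the next depth.

*Step 3: extension.* We now have (a) and (b) for polynomials, on which the map is an isometry. Both extend by continuity. Deleting from a non-leaf $f_u^t$ all entries with an index at pixel $u$ changes it by $O(\mu)$, by (4.3) and $M_{uu}=0$. This gives (c).

The $Y$ satisfying (d) form a closed subspace that contains the leaves and is stable under Lipschitz functions and under $\mathsf M$. By induction it contains every $Z_t$, so it is $\mathcal H$. ∎

### 4.2. Large coefficients

We assume no restricted isometry property, so a few very large coefficients need separate control.

**Lemma 3.** Let $Y=PY$ be a field with Lipschitz constant $\Lambda$. With probability tending to one, the following holds for all $b$, $C_0\ge1$, integers $N\ge1$ and $\vartheta\ge2^{-N}$. If $\|b\|_1,\|Pb\|^2\le C_0p$ and $\|\eta_{2^N}(b)\|_1\le\vartheta p$, then for some $R\le8^N$

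$$|Y^T\eta_R(b)|\le C\Lambda C_0\vartheta p/\sqrt N .$$

Here and below $C$ denotes an absolute constant.

*Proof.* $EY$ is constant and orthogonal to $1$, so it is zero. Let $\Pi_A$ project onto $P\mathbb R^A$. Gaussian concentration, a net and a union bound show that, with probability tending to one,

$$\|\Pi_AY\|\le C\Lambda\sqrt{|A|\log(ep/|A|)}\quad\text{for all nonempty }A.$$

Sum $\min(x^2/R,R)$ over $R=2^j$, $2N\le j<3N$. The sum is at most $4\cdot2^{-N}|x|$ if $|x|\le2^{N+1}$. Otherwise it is at most $4|x|\le8(|x|-2^N)$. So one such $R$ has $\|\psi_R(b)\|^2\le zRp$, where $z=12C_0\vartheta/N$.

The support $A$ of $\eta_R(b)$ then has $|A|\le zp/R$. Since $C_0\le zR$, we also have $\|P\eta_R(b)\|\le2\sqrt{zRp}$. Finally $\log(eR/z)\le CN$, so

$$|Y^T\eta_R(b)|\le\|\Pi_AY\|\,\|P\eta_R(b)\|\le C\Lambda z\sqrt N\,p.\qquad∎$$

Let $\mathcal K=\{\gamma=P\gamma:\|\gamma\|_\infty\le1\}$. The optimal residual map $\gamma^*$ is the projection of $Ba$ onto $h\mathcal K$, so it is a field with Lipschitz constant $L/\delta$. Put $D(b)=\sum_u(h|b_u|-\gamma_u^*b_u)$. Its terms are nonnegative, and

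$$J(b)-J(b^*)=\tfrac12\|X(b-b^*)\|^2+D(b).\tag{4.5}$$

**Lemma 4.** (a) If $Y\in\mathcal R$ and $|Y|\le1$, then $\tilde Y$ may be chosen to lie in $\mathcal K$.

(b) Let $b$ be $b^*$ or $\hat b$. Put $\bar D=\limsup p^{-1}ED(b)$ and $\vartheta_N=\limsup p^{-1}E\|\eta_{2^N}(b)\|_1$. Then

$$\vartheta_{3N}\le\bar D/h+C_1/\sqrt N,\qquad \vartheta_{9N}\le C_1(\bar D+1/N),$$

where $C_1$ is bounded by a fixed polynomial in $L,1/\delta,1/h$.

*Proof.* (a) Given $0<\epsilon_0<1$, choose a Lipschitz field $Y'$ with $[Y'-\tilde Y]\le\epsilon_0$. Let $Y^\nu$ minimize $\|z-Y'\|^2+\nu^{-1}\|\eta_1(z)\|^2$ over $z=Pz$. Proximal maps are nonexpansive, so the Lipschitz constant $\Lambda$ of $Y'$ serves for $Y^\nu$, whatever $\nu$ is. Comparison with $z=P\tilde Y$ gives $[Y^\nu-Y']\le\epsilon_0$ and $[\eta_1(Y^\nu)]\le\sqrt\nu$.

Let $Y^*$ be the projection of $Y^\nu$ onto $\mathcal K$. The optimality conditions give $Y^\nu-Y^*=Pb$ with $b^TY^*=\|b\|_1$. Both $\|b\|_1$ and $\|Pb\|^2$ are at most $\|Y^\nu\|^2$. By concentration this is at most $10p$, outside an event that contributes $o(p)$ to expectations. For any $R$,

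$$\|Pb\|^2=b^TY^\nu-\|b\|_1\le\eta_R(b)^TY^\nu+R\|\eta_1(Y^\nu)\|_1 .$$

Lemma 3 gives $[Y^\nu-Y^*]^2\le C\Lambda/\sqrt N+8^N\sqrt\nu$. Let $\nu\to0$, then $N\to\infty$, then $\epsilon_0\to0$. It follows that $\tilde Y$ is equivalent to its projection onto $\mathcal K$.

(b) We have $\|b\|_1\le\|y\|^2/h$ and $\|Xb\|\le2\|y\|$. Also $\|y\|^2/p\to q$ in $L^1$. So Lemma 3 applies with $Y=\gamma^*$ and $C_0=1+2q/h+8q$. Since $h\|\eta_R(b)\|_1\le D(b)+\eta_R(b)^T\gamma^*$, we get

$$\vartheta_{3N}\le\bar D/h+CLC_0(\vartheta_N+2^{-N})/(\delta h\sqrt N).$$

Use $\vartheta_N\le C_0$ for the first claim, and apply the inequality twice for the second. ∎

### 4.3. The l_1-denoiser

**Theorem 3.** Let $(m,\tau,\theta)$ solve (2.2) at level $\lambda$. There is $W\in\mathcal G$ such that $V=a+m+W$ has the law specified there and $K=\psi_\theta(V)\in\mathcal R$. The field $\tilde V=a+m+\tilde W$ satisfies

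$$p^{-1}E\|b^*_\lambda-\eta_\theta(\tilde V)\|_1\to0,\qquad X^Te^*_\lambda\approx\kappa\psi_\theta(\tilde V).$$

Moreover $\tilde V_u-\beta_u$ is independent of $\beta_u$ and tends in law to $N(m,\tau^2)$. The expected fraction of nonzero entries of $b^*_\lambda$ tends to $s$.

*Proof.* We may take $\lambda=h$. We use the divergence-free iteration of [22]. For $W\in\mathcal G$ with $\|W\|^2=\omega^2=\tau^2-\delta\sigma^2$, put

$$F(W)=W-\psi_\theta(a+m+W)/(1-s).$$

By (2.2) and integration by parts, $F(W)\in\mathcal N$ and $\|\mathsf MF(W)\|=\omega$. The derivative of $F$ in $W$ has mean square $s/(1-s)$. Expand in Hermite polynomials given $a$, and use $1-z^j\le j(1-z)$ for $|z|\le1$. This gives

$$\|\mathsf MF(W)-\mathsf MF(W')\|^2\le(1/\delta-1)\tfrac s{1-s}\|W-W'\|^2=(1-\kappa)\|W-W'\|^2 .$$

So there is a fixed point $W=\mathsf MF$, and $K=-(1-s)(F-\mathsf MF)\in\mathcal R$. Choose $\tilde W$ as in Lemma 2(c). This gives the claim about $\tilde V_u-\beta_u$.

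Put $b^\circ=\eta_\theta(\tilde V)$. We have $B\tilde K\approx\tilde K/\delta$ and $B\tilde W\approx(1/\delta-1)\tilde K/(1-s)$. Hence $B(a-b^\circ)\approx B(\tilde K-\tilde W)\approx\kappa\tilde K$. By Lemma 4(a), $\kappa\tilde K\approx X^Te^\circ$ for some $e^\circ$ with $\|X^Te^\circ\|_\infty\le h$. For every $b$,

$$J(b)=y^Te^\circ-\tfrac12\|e^\circ\|^2+\tfrac12\|y-Xb-e^\circ\|^2+(h\|b\|_1-b^TX^Te^\circ).$$

The last two terms are nonnegative and have mean $o(p)$ at $b^\circ$, hence also at $b^*$. Thus $\gamma^*\approx\kappa\tilde K$ and $E\|b^*\|_1-E\|b^\circ\|_1=o(p)$.

Next we identify the coefficients. Fix $0<\epsilon_0<\theta$ and $x\ge\epsilon_0$. Suppose $b^*_u\ge x$ while $b^\circ_u\le x-\epsilon_0$. Lower both $a_u$ and $b_u^*$ by $x$. The optimality conditions still hold, so $\gamma_u^*=h$ for the new data. But $\tilde W_u$ is unchanged, so the new $\tilde V_u$ is at most $\theta-\epsilon_0$.

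The new data therefore lie in the event $\{|\gamma^*_u-\kappa\psi_\theta(\tilde V_u)|\ge\kappa\epsilon_0\}$, whose probability tends to zero. Since $a_u$ has a fixed positive density, the probability of the shifted event also tends to zero.

Let $x$ run over a grid, and argue likewise for negative values. Then $((b_u^*)_\pm-(b_u^\circ)_\pm)_+\to0$ in probability, uniformly in $u$. By Lemma 4(b), with $\bar D=0$, the pixel average of its mean also tends to zero. As the l_1 norms agree, $E\|b^*-b^\circ\|_1=o(p)$.

This gives $s$ as a lower limit for the fraction of nonzero entries. It is an upper limit because $b^*_u\ne0$ implies $|\gamma^*_u|=h$. ∎

## 5. THE NOISE IN CLEAN

Let $\bar s=\sup_{\lambda\ge h}s(\lambda)$. By Theorem 3, this is the largest limiting fraction of pixels used by the l_1-denoiser at or above the threshold. Put

$$\ell=\log(e/\bar s),\qquad \varepsilon^2=\alpha+\exp\!\big(-\delta/(256\,\bar s)\big).$$

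**Theorem 4.** There are absolute constants $c,C>0$ with the following property. Let Assumption A hold and suppose

$$\bar s\,\ell\le c\,\delta.\tag{5.1}$$

Let $\hat b$ and $r$ be the model and restored map of CLEAN or STM-CLEAN with gain $\alpha$ and threshold $h$. Let $V,\tilde V,\theta,\kappa$ be as above, at $\lambda=h$.

(i) *Denoising.*

$$\limsup p^{-1}E\|X(\hat b-b^*)\|^2\le q\varepsilon^2,\qquad\limsup p^{-1}E[J(\hat b)-J(b^*)]\le2q\varepsilon .$$

(ii) *Bias.* For every measurable $\phi$ with $|\phi|\le1$,

$$\limsup\Big|\frac1p\sum_uE[\phi(\beta_u)r_u]-E\big[\phi(\beta)\{V-(1-\kappa)\psi_\theta(V)\}\big]\Big|\le\frac{Cq\sqrt\ell}{\delta\sigma}\,\varepsilon .$$

(iii) *Distribution.* If also $\bar s\,\ell\le c\,\delta^4\sigma^2/L^2$, then the corrected map (1.2) satisfies

$$\limsup p^{-1}E\|r^{\rm corr}-\tilde V\|_1\le\sigma\,\bar s^{-C}\sqrt\varepsilon .$$

Here $\tilde V_u-\beta_u$ is independent of $\beta_u$ and asymptotically $N(m,\tau^2)$.

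*Remark.* Take $\phi$ in (ii) to be the indicator of a flux bin. Up to the stated error divided by the probability of the bin, the mean restored flux is the bin average of

$$S+m-(1-\kappa)E\psi_\theta(S+m+\tau Z).\tag{5.2}$$

This is close to $\kappa(S+m)$ well below the threshold and to $S+m-h(1/\kappa-1)$ well above it. These have the forms of the snapshot bias and the CLEAN bias. The offset $m$ reflects the unmeasured zero spacing.

### 5.1. Proof of (i)

Every nonzero $G\in\mathcal A$ is Gaussian and satisfies $E\exp(G^2/4\|G\|^2)\le2$. By Jensen's inequality, for any event $A$,

$$\|G1_A\|^2\le4\Pr(A)\log(2/\Pr(A))\,\|G\|^2.\tag{5.3}$$

Under (5.1) the right side is at most $(\delta/256)\|G\|^2$ whenever $\Pr(A)\le9\bar s$. Also $\frac12\le\kappa\le1$ at all levels $\lambda\ge h$.

Take two levels $\lambda,\lambda'\ge h$. Put $U=\eta_\theta(V)$, $U'=\eta_{\theta'}(V')$ and $s_*=\max(s,s')$. Since $K-K'\in\mathcal R$ and $V-V'\in\mathcal A$, (4.1) gives $\sqrt\delta\|K-K'\|\le\|U-U'\|$. Hence $\|V-V'\|\le2\delta^{-1/2}\|U-U'\|$.

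On the other hand $U-U'$ vanishes outside an event of probability at most $2s_*$. By (5.3),

$$\|U-U'\|\le\tfrac{\sqrt\delta}{16}\|V-V'\|+\sqrt{2s_*}\,|\theta-\theta'|.$$

Combining the two bounds,

$$\|V-V'\|\le4\sqrt{s_*/\delta}\,|\theta-\theta'|.\tag{5.4}$$

So the Gaussian term moves much more slowly than the threshold does.

By (5.4), $\theta$ determines $V$ and hence $\lambda$. The map $\lambda\mapsto\theta$ is also continuous: we have $\lambda\le\theta\le2\lambda$, and by (5.4) every subsequential limit solves (2.2), whose solution is unique. So $\theta$ increases with $\lambda$.

Let $\lambda'<\lambda$ and $x=\theta-\theta'$. Checking the cases $U>0$, $U=0$ and $U<0$ gives

$$|U'-U|-|U'|+|U|\le2(|V-V'|-x)_+ .$$

By (5.4) and the Gaussian tail bound, the right side has mean at most $2x\exp(-\delta/64s_*)$. By Lemma 1, $s_*\le\min\{\bar s,q/(\delta\lambda')^2\}$.

Take expectations in (3.2), divide by $p$, and let $p\to\infty$ using Theorem 3 and Lemma 2(a). Then refine the grid. The last sum in (3.2) vanishes, because $E|U-U'|\le2|\theta-\theta'|$. The backtracking term contributes at most

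$$4e^{-\delta/128\bar s}\int_0^\infty\theta e^{-\delta^3\theta^2/512q}\,d\theta=1024\,q\,\delta^{-3}e^{-\delta/128\bar s}\le q\,e^{-\delta/256\bar s}.$$

The last step uses $1024\,\delta^{-3}\le e^{7\ell}$ and (5.1).

The term $\|Xb_0\|^2$ contributes at most $\|U\|^2/\delta$, evaluated at $\lambda_0$. With $A=\{U\ne0\}$, (5.3) gives

$$\|U\|\le\|a1_A\|+2\sqrt{s\log(2/s)}\,(\|a\|+\|K\|+\|U\|).\tag{5.5}$$

By Lemma 1, $\|K\|$ stays bounded and $s\to0$ as $\lambda_0\to\infty$. So this term vanishes too.

We have shown that $\limsup p^{-1}E\|c_\lambda-e^*_\lambda\|^2\le q\varepsilon^2$ for every $\lambda\ge h$. This gives the first claim. The second follows from (3.3), Cauchy–Schwarz and the reverse Fatou lemma. ∎

### 5.2. Proof of (ii)

The restored map also depends on the part of $\hat b$ in the null space of $X$. To reach it we use an interpolation lemma, proved by the clipping iteration of [23].

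**Lemma 5.** Assume (5.1). If $Y\in\mathcal H$ and $\Pr(A)\le9\bar s$, there is $\zeta\in\mathcal R$ with $\zeta=Y$ on $A$ and $|\zeta-Y|\le2\|Y\|/\delta$.

*Proof.* Put $Y_0=Y$. Split $Y_j=G'+F$ with $G'\in\mathcal A$ and $F\in\mathcal N$, and put $G_j=G'+\mathsf MF$. Then $Y_j-G_j\in\mathcal R$ and $\|G_j\|\le\delta^{-1/2}\|Y_j\|$. With $x_j=\|Y_j\|/\delta$ put

$$Y_{j+1}=G_j-1_{A^c}\psi_{x_j}(G_j).$$

Use (5.3), $|\eta_x(G)|\le G^2/4x$ and $EG^4\le3\|G\|^4$. They give $\|Y_{j+1}\|\le(\frac1{16}+\frac{\sqrt3}4)\|Y_j\|\le\frac12\|Y_j\|$. So

$$\zeta=\sum_j(Y_j-G_j)=Y-1_{A^c}\sum_j\psi_{x_j}(G_j)$$

has the stated properties. ∎

Put $\Gamma=\kappa K$, $\Delta=\kappa\sigma/\sqrt\ell$ and $A=\{|\Gamma|\ge h-\Delta\}$. Apply Hölder's inequality with exponent $\ell$ to the Gaussian likelihood ratio, and use $\tau\ge\sigma$. This gives

$$\Pr(|V\pm\sigma/\sqrt\ell|>\theta)\le\bar s^{\,1-1/\ell}e^{1/2}\le e^{3/2}\bar s .$$

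Hence $\Pr(A)\le9\bar s$, and in particular $\Delta<h$.

Take a smooth $w:\mathbb R\to[0,1]$ with $|w'|\le3/\Delta$, equal to $0$ for $|x|\le h-\Delta$ and to $1$ for $|x|\ge h-\Delta/2$. Write $w_u=w(\gamma_u^*)$ and $d=\hat b-b^*$. Where $w_u<1$ we have $b_u^*=0$, so

$$\sum_u(1-w_u)|d_u|\le2D(\hat b)/\Delta.\tag{5.6}$$

By (i) and (4.5), $\bar D\le2q\varepsilon$ for $\hat b$.

The restored maps of $\hat b$ and $b^*$ differ by $d-Bd$, which is a function of $a$. By Theorem 3 it is enough to bound $p^{-1}E[Y^T(d-Bd)]$, where $Y_u=E[\phi(\beta_u)\mid a_u]$ is a bounded continuous function of $a_u$.

Lemmas 5 and 4(a) give a field $\zeta\in(3/\delta)\mathcal K$ with $(w_u(Y_u-\zeta_u))_u\approx0$. Now

$$Y^T(d-Bd)=(\zeta-BY)^TPd+\sum_u(1-w_u)(Y_u-\zeta_u)d_u+\sum_uw_u(Y_u-\zeta_u)d_u .$$

We bound the limiting mean absolute value of each term, per pixel. The first is at most $4\varepsilon\sqrt{q/\delta}$, by (i). The second is at most $8\bar D/\delta\Delta$, by (5.6).

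In the third, split $\hat b$ and $b^*$ as $\psi_R+\eta_R$. The clipped parts contribute $o(1)$. By Lemma 4(b), the rest contributes at most $4\bar D/\delta h$ as $R\to\infty$. Since $q\ge\delta\sigma^2$, the total has the stated size. ∎

### 5.3. Proof of (iii)

We must now control $\|d\|_1$ although the signs of $d$ are unknown. We use two Gaussian comparisons.

- The Maurey–Pisier inequality [24]: for Lipschitz vector-valued $f$ and convex $\Phi$, $E\Phi(f(\xi)-Ef)\le E\Phi(\frac\pi2\nabla f(\xi)\xi')$.
- The Sudakov–Fernique inequality in the form [25]: of two Gaussian processes with equal mean functions, the one with smaller increment variances has the smaller expected supremum.

Scale so that $\sigma=1$, and write $\lesssim$ for inequality up to a factor $\bar s^{-C}$. The hypotheses give $L,q,1/\delta,1/\Delta,1/h\lesssim1$.

Fix $N$. Put $R=2^{9N}$, $x=4\sqrt N$, $\Lambda=5L/\delta\Delta$ and $\|z\|_{\mathcal K}=\max_{\zeta\in\mathcal K}\zeta^Tz$. Define the convex function

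$$\Phi(f)=\max_{\|z\|_\infty\le2R}\Big\{\sum_uf_u|z_u|-\tfrac14\|z\|_1-(\Lambda x+1)\|z\|_{\mathcal K}\Big\}.$$

We claim that the vector $w=(w_u)$ satisfies

$$\limsup p^{-1}E\Phi(w-Ew)\le2\Lambda Re^{-8N}\lesssim1/N.\tag{5.7}$$

Put $\chi_u=\Delta|w'(\gamma_u^*)|/3\le1$. Recall that $\gamma^*$ has Lipschitz constant $L/\delta$. Given $\xi$, the Gaussian vector $\frac\pi2\nabla w\,\xi'$ therefore has covariance at most $\Lambda^2{\rm diag}(\chi_u^2)$. Maurey–Pisier and convexity give

$$E\Phi(w-Ew)\le E\Phi\big((\Lambda\chi_u\xi'_u)_u\big).$$

By Sudakov–Fernique, applied given $\xi$, the right side does not decrease if $\sum_uf_u|z_u|$ is replaced by $\sum_uf_uz_u$.

The field $(\chi_u\psi_x(\xi_u'))_u$ is equivalent to $\tilde Y$ for some $Y\in\mathcal H$ with $|Y|\le x$ and $\|Y\|^2\le\Pr(A)\le9\bar s$. Lemma 5 gives $\zeta\in\mathcal R$ with

$$\Lambda|Y-\zeta|\le6\Lambda\sqrt{\bar s}/\delta\le60L\sqrt{\bar s\ell}/\delta^2\le\tfrac14,$$

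by the extra hypothesis. By Lemma 4(a) we may take $\Lambda\tilde\zeta\in(\Lambda x+1)\mathcal K$. Hence, uniformly over $\|z\|_\infty\le2R$,

$$\Lambda\sum_u\chi_u\xi'_uz_u\le\tfrac14\|z\|_1+(\Lambda x+1)\|z\|_{\mathcal K}+2\Lambda R\|\eta_x(\xi')\|_1+\mathcal E,$$

where $E|\mathcal E|=o(p)$. Since $E|\eta_x(\xi'_u)|\le e^{-8N}$, this proves (5.7).

Now take $z=\psi_R(\hat b)-\psi_R(b^*)$, so that $|z_u|\le|d_u|$. For large $p$ we have $Ew_u\le\frac14$. From (5.6) and the definition of $\Phi$,

$$\tfrac12\|z\|_1\le2D(\hat b)/\Delta+(\Lambda x+1)\|z\|_{\mathcal K}+\Phi(w-Ew).$$

Also $\|z\|_{\mathcal K}\le\sqrt p\,\|Xd\|+\|d-z\|_1$, and Lemma 4(b) gives $\limsup p^{-1}E\|d-z\|_1\lesssim\varepsilon+1/N$. With (i) and (5.7) we obtain

$$\limsup p^{-1}E\|d\|_1\lesssim\sqrt N(\varepsilon+1/N).$$

Choosing $N=\lceil1/\varepsilon\rceil$ makes this $\lesssim\sqrt\varepsilon$.

The same bound holds for $d-Bd$, by (i). By Theorem 3 it holds for $r-\eta_\theta(\tilde V)-\kappa\psi_\theta(\tilde V)$. The map (1.2) is the inverse of $\eta_\theta+\kappa\psi_\theta$ and has Lipschitz constant $1/\kappa\le2$. This proves (iii). ∎

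## 6. EXAMPLES

We first check that Theorem 4 resolves the bias it describes. Fix $\delta$ and $\sigma=1$. Take $h=2T$ and $\beta=4T\min\{1,T(Z'-T)_+\}$, with $Z'$ standard normal and $T$ large. This sky has rare positive sources on both sides of the threshold. Gaussian isoperimetry gives $L\le4T^2+1$.

By Lemma 1 and (5.5), $s$ and $\|U\|$ tend to zero as $T\to\infty$, uniformly in $\lambda\ge h$. Then (2.2) gives $m\to0$ and $\tau\to1$, so $e^{-T^2}\le s(h)\le\bar s\le e^{-T^2/2}$. Both sparsity conditions therefore hold for large $T$.

Here $m\le0$, so by (5.2) the brightest sources lose at least $(1+o(1))\,hs(1/\delta-1)$. This loss and the density of those sources both exceed a fixed power of $\bar s$. As $\alpha\to0$, the errors in Theorem 4 become smaller than every power of $\bar s$.

For FIRST, [7] reports a CLEANing threshold of 0.75 mJy. With $1/\kappa=1.40$, the additive constant in (1.2) would be 0.30 mJy, against the measured 0.25 mJy. That survey does not satisfy our hypotheses, so this comparison is only indicative.

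## 7. CONCLUSIONS

For arrays with small sidelobes and sufficiently sparse random skies, small-gain CLEAN does l_1-denoising up to an exponentially small error. Its restored map is then approximately a known piecewise linear function of the sky plus Gaussian noise. The two linear pieces produce a snapshot bias and a CLEAN bias, and inverting them gives a correction of the form found empirically in [7].

The constants are not optimized, and the gain needed in Theorem 4 is far below the customary 0.1. At customary gains our only sharp statement is the faint-source identity of Theorem 2. The full law at such gains, and for oversampled or non-uniformly weighted beams, remains open.

## 8. REFERENCES

[1] J.A. Högbom, "Aperture synthesis with a non-regular distribution of interferometer baselines," *Astron. Astrophys. Suppl.*, vol. 15, pp. 417–426, 1974.

[2] U.J. Schwarz, "Mathematical-statistical description of the iterative beam removing technique (method CLEAN)," *Astron. Astrophys.*, vol. 65, pp. 345–356, 1978.

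[3] K.A. Marsh and J.M. Richardson, "The objective function implicit in the CLEAN algorithm," *Astron. Astrophys.*, vol. 182, 1987.

[4] V. Solo, "A modified CLEAN algorithm does l_1-denoising," *Proc. IEEE ICASSP*, 2008.

[5] R.H. Becker, R.L. White and D.J. Helfand, "The FIRST survey," *Astrophys. J.*, vol. 450, 1995.

[6] J.J. Condon et al., "The NRAO VLA Sky Survey," *Astron. J.*, vol. 115, 1998.

[7] R.L. White, D.J. Helfand, R.H. Becker, E. Glikman and W. de Vries, "Signals from the noise: image stacking for quasars in the FIRST survey," *Astrophys. J.*, vol. 654, 2007.

[8] T. Cornwell, R. Braun and D.S. Briggs, "Deconvolution," in *Synthesis Imaging in Radio Astronomy II*, ASP, 1999.

[9] B. Efron, T. Hastie, I. Johnstone and R. Tibshirani, "Least angle regression," *Ann. Stat.*, vol. 32, pp. 407–499, 2004.

[10] T. Hastie, J. Taylor, R. Tibshirani and G. Walther, "Forward stagewise regression and the monotone lasso," *Electron. J. Stat.*, vol. 1, 2007.

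[11] Y. Luo, M. Spindler and J. Kueck, "High-dimensional $L_2$-boosting: rate of convergence," *J. Mach. Learn. Res.*, vol. 26, 2025.

[12] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[13] A. Javanmard and A. Montanari, "Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] T. Takahashi and Y. Kabashima, "A statistical mechanics approach to de-biasing and uncertainty estimation in LASSO for random measurements," *J. Stat. Mech.*, 2018.

[15] C. Gerbelot, A. Abbara and F. Krzakala, "Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices," *Proc. COLT*, 2020.

[16] R. Dudeja, S. Sen and Y.M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

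[17] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[18] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[19] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Stat.*, vol. 9, 1981.

[20] J.A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, vol. 262, 2012.

[21] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[22] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[23] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[24] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, Springer, 1986.

[25] R.A. Vitale, "Some comparisons for Gaussian processes," *Proc. Amer. Math. Soc.*, vol. 128, 2000.
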